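\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cost}{\mathcal C}

\title{One Inequality Suffices:\\ A Short Proof of the Optimal Cost of Offline Attacks\\ on Warm-Start UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An attacker who adds fake records to the warm-start log of a bandit can dictate which arm it plays afterwards. Zeng, Poon, Dai, Zhang and Zuo (2026) determined the cost of doing so against UCB with bounded rewards. When the target's mean is near the bottom of the reward range, the cost has order $T^{2/3}(K\log T)^{1/3}$, and two thirds of an optimal budget go to the target. We give a simpler proof of their result, including the dependence on the gap, the leading constant and the allocation. All the lower bounds follow from one product inequality, which holds at every gap and every sublinear tolerance. Its only probabilistic input is a tail bound for a single sum of fixed length. Both upper bounds follow from one estimate of the cost of their attack.
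\end{abstract}

\section{Introduction}

A multi-armed bandit is often started from a log of past interactions. The learner treats the log as its own experience, so whoever can write to it can influence every later decision. Fake reviews are the standard example. Each one must carry a valid rating, and the expense lies in how many are posted.

\citet{zeng2026beyond} studied this problem for UCB with $K$ arms and horizon $T$. The attacker can promote a target arm with high rewards or suppress its competitors with low ones. They gave an attack that does both, a gap-dependent lower bound, and the optimal leading constant when the target's mean is near the lowest possible reward. In that regime they also showed that promotion cannot be avoided.

Their lower bounds take two routes. A lemma with two constraints and unspecified constants gives the orders of growth. A second, sharper derivation, made near the boundary, gives the leading constant and the allocation. We ask:

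\begin{center}
\textit{Is there a single inequality behind all of these bounds?}
\end{center}

There is. Scale rewards to $[0,1]$ and let the target have mean $\Delta_K$. Suppose the attacker puts $n_K$ records on the target and $M$ on the other arms, and tolerates $\xi$ non-target pulls. If cost and tolerance are $o(T)$, then with high probability success forces
\begin{equation}\label{eq:intro}
(n_K+T\Delta_K)^2\,(M+\xi)\ \ge\ (1-o(1))\,9\sigma^2(K-1)\,T^2\log T .
\end{equation}
The reason is short. If the competitors end up with $m$ records in total, one of them keeps an exploration bonus of about $\theta=3\sigma\sqrt{(K-1)\log T/m}$ or more. To beat that arm, the target needs a total reward of about $T\theta$.

The simplification comes from how errors are measured. The original sharp argument compares them with the optimal near-boundary cost, a scale that is too coarse for large gaps. We compare them with $\theta$ and $m$ themselves, against which they are always negligible. No additive error is left in~\eqref{eq:intro}, so it serves every regime.

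\begin{table}[t]
\small
\centering
\caption{The two proofs compared.}
\smallskip
\begin{tabularx}{\textwidth}{@{}l X X@{}}
\toprule
Step & \citet{zeng2026beyond} & This paper \\
\midrule
Lower bound, any gap & Two constraints on an auxiliary level, then minimization over that level & Substitution in~\eqref{eq:intro} \\
Constant and allocation & A second derivation from the UCB indices & The same inequality~\eqref{eq:intro} \\
Randomness in lower bounds & A time-uniform confidence band & One sum of $T$ terms \\
Upper bounds & Expansion of a closed form, with one case split for the order and another for the constant & One estimate for both \\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Our Contributions}

The results of Section~\ref{sec:attack} are due to \citet{zeng2026beyond}. Our contribution is their proof.
\begin{itemize}
\item We prove the \emph{product inequality}~\eqref{eq:intro} for every gap and every sublinear tolerance (Lemma~\ref{lem:product}). The four lower-bound statements for UCB follow by elementary algebra.
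\item We bound the cost of the original attack by \emph{one estimate}, Eq.~\eqref{eq:cost}, which gives both its order and its leading constant.
\item The proofs are \emph{self-contained}. The only outside fact used is the sub-Gaussian tail bound~\eqref{eq:tail}.
\end{itemize}
We do not revisit the extensions of \citet{zeng2026beyond} to learners other than UCB.

\subsection{Related Work}

\textbf{Adversarial Attacks.}
\citet{jun2018} introduced reward-manipulation attacks on UCB. The confidence radius below, and the union bound that justifies it, are theirs. \citet{liu2019} studied offline poisoning, \citet{xu2021} gave attacks that do not observe the learner, and \citet{zeng2025} introduced bounded fake data injection. The closest work is \citet{zeng2026beyond}. We keep their attack and their argument that it succeeds. They also obtain the special case of~\eqref{eq:intro} in which $T\Delta_K$ and $\xi$ are negligible, and our identity~\eqref{eq:cubic} is a homogeneous form of the one they use for the allocation.

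\textbf{Lower Bounds for UCB.}
Comparing indices at the last pull of an arm is a standard device. It is used for attack costs by \citet{zuo2024} and \citet{zeng2026beyond}, and for the pull counts of unattacked UCB by \citet{khamaru2024}. \citet{rangi2022} derived a logarithmic lower bound on attack cost from the fact that UCB keeps exploring every arm. Our proof of~\eqref{eq:intro} rests on the same ideas.

\section{Warm-Start Bandit Setup}

There are $K\ge2$ arms. Arm $i$ has a stream of i.i.d.\ rewards in $[r_{\min},r_{\max}]$, which are $\sigma^2$-sub-Gaussian with mean $\mu_i$. A run is a list of $T$ action--reward records. The first $T_0$ form the offline log, and the learner generates the others in the online rounds $t=T_0+1,\dots,T$. Let $N_i(t)$ and $\hat\mu_i(t)$ be the number and the average reward of the records of arm $i$ before round $t$.

\textbf{UCB Specialization.}
In each online round the learner pulls an arm maximizing
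\[
u_i(t)=\hat\mu_i(t)+3\sigma\sqrt{\frac{\log t}{N_i(t)}},
\]
with arbitrary tie-breaking. We call the second term the \emph{bonus}.

\textbf{Normalization.}
Let $R=r_{\max}-r_{\min}$. Replacing each reward $r$ by $(r-r_{\min})/R$, and $\sigma$ by $\sigma/R$, changes no decision of UCB. We therefore take rewards in $[0,1]$. To return to the original units, substitute $\sigma/R$, $\varepsilon/R$ and $\Delta_K/R$ for $\sigma$, $\varepsilon$ and $\Delta_K$ below.

\section{Offline Attack Model}

The target is arm $K$. Its reward stream is $X_1,X_2,\dots$, with running averages $\bar X_n$. Its mean $\Delta_K=\mu_K$ is its gap from the bottom of the reward range.

The clean log has $T_0^{\cl}$ records. Of these, $N_i^{\cl}$ belong to arm $i$, with total reward $B_i$. The genuine rewards of an arm, clean and online together, form an initial segment of its stream, whose length may depend on past observations. The attacker sees the clean log and knows $T$ and the learner. It appends $n_i$ fake records with valid rewards to each arm $i$, and takes no further action.

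\begin{definition}[Attack Cost]
Let $M=\sum_{i<K}n_i$. The cost is $\cost=n_K+M$, so that $T_0=T_0^{\cl}+\cost$.
\end{definition}

\begin{definition}[Success]
An attack is \emph{$(\xi,\delta)$-successful} if $\cost=o(T)$ and, with probability at least $1-\delta$, at most $\xi$ online rounds select a non-target arm.
\end{definition}

\section{Attack Strategy and Cost Bounds}\label{sec:attack}

Fix $\delta\in(0,1/2)$. All statements concern sufficiently large $T$, under the following assumption.

\begin{assumption}\label{asp}
$R=\Theta(1)$, $\sigma=\Theta(1)$, and $1\le N_i^{\cl}=O(1)$ uniformly in $i$. The number of arms may grow with $T$, subject to $K\log T=o(T)$.
\end{assumption}

The last condition is implicit in \citet{zeng2026beyond}, and sublinear cost is impossible without it (Remark~\ref{rem:K}). Define
\[
L=9\sigma^2\log T,\qquad A=(K-1)L,\qquad S_T=T^{2/3}(K\log T)^{1/3},\qquad \Lambda_T=3\Bigl(\frac{AT^2}{4}\Bigr)^{1/3}.
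\]
Then $\Lambda_T=\Theta(S_T)=o(T)$ and $T_0^{\cl}=O(K)=o(A)$.

\subsection{Attack on UCB}

The attack keeps the target's average above a level $\rho$ and every competing index at or below a level $d$. Set
\[
\beta(n)=\sqrt{\frac{2\sigma^2}{n}\log\frac{\pi^2Kn^2}{3\delta}},\qquad
\varepsilon=\bigl(\bar X_{N_K^{\cl}}-2\beta(N_K^{\cl})\bigr)_+,
\]
\[
\rho_\star=(2A/T)^{1/3},\qquad \rho=\max\bigl\{\rho_\star,\min\{\varepsilon,1/2\}\bigr\},\qquad d=\rho+\sqrt{L/T}.
\]
The target receives
\begin{equation}\label{eq:nK}
n_K=\left\lceil\frac{T(\rho-\varepsilon)_+}{1-\rho}\right\rceil+1
\end{equation}
records of reward $1$. Each arm $i<K$ receives $n_i$ records of reward $0$, where $n_i\ge0$ is the least integer such that
\begin{equation}\label{eq:ni}
B_i+\sqrt{LN}\le dN\qquad\text{for } N=N_i^{\cl}+n_i .
\end{equation}
This is exactly the attack of \citet{zeng2026beyond}, whose threshold is $z=r_{\min}+R\rho$. Solving~\eqref{eq:ni} as a quadratic in $\sqrt N$ gives their closed form for $n_i$, which we will not need.

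\begin{theorem}[Upper Bound]\label{thm:upper}
With probability at least $1-\delta$, this attack makes UCB select the target in every online round. For every clean log, its cost is
\[
\cost=O\left(\frac{K\log T}{(\varepsilon\vee(S_T/T))^2}\right).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The target's index stays above $d$ and no other index does. Up to a factor $1+o(1)$, suppression costs at most $A/\rho^2$ and promotion at most twice that.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
With probability at least $1-\delta-1/T$, any $(0,\delta)$-successful attack has
\[
\cost=\Omega\left(\frac{K\log T}{(\Delta_K\vee(S_T/T))^2}\right).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Put $\xi=0$ in~\eqref{eq:intro} and bound $n_K$ and $M$ by $\cost$.
\end{proof}

In the \emph{near-boundary regime} $\Delta_K=o(\Lambda_T/T)$, the leading constants agree.

\begin{corollary}[Leading Constant]\label{cor:sharp}
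The attack above has $\cost\le(1+o(1))\Lambda_T$. If $\Delta_K=o(\Lambda_T/T)$, any $(0,\delta)$-successful attack has $\cost\ge(1-o(1))\Lambda_T$ with probability at least $1-\delta-1/T$.
\end{corollary}

The last two statements describe how the budget must be divided.

\begin{lemma}[Optimal Allocation]\label{lem:alloc}
If $\varepsilon=o(\Lambda_T/T)$, the attack above has $n_K=(\frac23+o(1))\Lambda_T$. If $\Delta_K=o(\Lambda_T/T)$, any $(o(\Lambda_T),\delta)$-successful attack with $\cost\le(1+o(1))\Lambda_T$ has $n_K=(\frac23+o(1))\Lambda_T$ with probability at least $1-\delta-1/T$.
\end{lemma}

\begin{lemma}[Promotion Is Necessary]\label{lem:necessary}
Let $\Delta_K=o(\Lambda_T/T)$ and $\xi=O(\Lambda_T)$. With probability at least $1-\delta-1/T$, any $(\xi,\delta)$-successful attack with a deterministic $O(\Lambda_T)$ bound on its cost has $n_K=\Omega(\Lambda_T)$ and $n_K/\cost=\Omega(1)$.
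\end{lemma}

The first four results have the same numbers in \citet{zeng2026beyond}, and the fifth is their Lemma~A.2. Appendix~\ref{app} proves all five in full.

\section{Concluding Remarks}

UCB forces a single tradeoff on the attacker: the square of the target's total reward, times the number of competing records, must be at least about $AT^2$. The square accounts for both the exponent $2/3$ in the cost and the $2:1$ allocation. One limitation of the original result remains. The upper bound depends on the observable estimate $\varepsilon$ and the lower bound on the true gap $\Delta_K$, so away from the boundary they match only when the two are comparable.

\appendix

\section{Proofs for UCB}\label{app}

We use the sub-Gaussian tail bound \citep[Corollary~5.5]{lattimore2020}: for fixed $n\ge1$, $x\ge0$ and either sign,
\begin{equation}\label{eq:tail}
\Pr\bigl(\pm(\bar X_n-\Delta_K)\ge x\bigr)\le e^{-nx^2/(2\sigma^2)} .
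\end{equation}

\subsection{Upper Bound Proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Cost.}
Since $\sqrt{LN}\le\rho N/2+L/(2\rho)$ and $\rho\le d$, the inequality in~\eqref{eq:ni} holds for every $N\ge L/\rho^2+2B_i/\rho$. Hence $n_i\le L/\rho^2+2B_i/\rho$, the rounding being absorbed by $N_i^{\cl}\ge1$. In~\eqref{eq:nK}, the factor $(\rho-\varepsilon)_+$ is nonzero only if $\rho=\rho_\star$, and then $T\rho=2A/\rho^2$. Summing over the arms,
\begin{equation}\label{eq:cost}
\cost\ \le\ 2+\frac{2A}{(1-\rho_\star)\rho^2}+\frac{A}{\rho^2}+\frac{2T_0^{\cl}}{\rho}\ =\ (3+o(1))\frac{A}{\rho^2},
\end{equation}
because $\rho_\star=o(1)$, $\rho\le1$ and $T_0^{\cl}=o(A)$. The stated bound follows from $\rho\ge\varepsilon/2$ and $\rho\ge\rho_\star=\Theta(S_T/T)$.

\emph{Success.}
By~\eqref{eq:tail}, we have $|\bar X_n-\Delta_K|<\beta(n)$ for all $n\ge1$, except with probability $\sum_n6\delta/(\pi^2Kn^2)\le\delta$. The function $\beta$ is decreasing, since $\pi^2K/(3\delta)>e^2$. So on this event $\bar X_n\ge\varepsilon$ for all $n\ge N_K^{\cl}$.

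In an online round $t$, the target has $n_K$ fake rewards equal to $1$ and $n\in[N_K^{\cl},T]$ genuine rewards. Their average exceeds $\rho$, because
\[
n_K(1-\rho)>T(\rho-\varepsilon)_+\ge n(\rho-\bar X_n).
\]
Its bonus is at least $3\sigma\sqrt{(\log t)/t}\ge\sqrt{L/T}$, as $3\le t\le T$. Thus $u_K(t)>d$. By~\eqref{eq:ni}, a non-target arm not yet pulled online has index at most $d$. No such arm ever gets a first online pull.
\end{proof}

\subsection{Lower Bound Proof}

Write
\[
p=n_K+T\Delta_K,\qquad q=M+\xi,\qquad \mathcal G=\bigl\{\bar X_T\le\Delta_K+\sqrt{L/T}\bigr\}.
\]
By~\eqref{eq:tail}, $\mathcal G$ fails with probability at most $T^{-9/2}\le1/T$.

\begin{lemma}[Product Inequality]\label{lem:product}
Fix a sequence $b_T=o(T)$. On $\mathcal G$, every run with at most $\xi$ non-target online pulls and $\cost+\xi\le b_T$ satisfies
\[
p^2q\ \ge\ (1-o(1))\,AT^2 .
\]
The $o(1)$ term depends on neither the attack nor the run.
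\end{lemma}

\begin{proof}
Let $m$ count all non-target records of the run, whether clean, fake or online, and put $\theta=\sqrt{A/m}$. Then $m\le q+T_0^{\cl}=o(T)$, so $\sqrt{L/T}\le\theta\sqrt{m/T}=o(\theta)$.

There are more than $\xi$ online rounds, so the target is pulled online. Let $t$ be the last round in which this happens. Then $N_K(t)=T-m-1$, so $N_K(t)$ and $t$ are both $(1-o(1))T$. Some non-target arm has at most $m/(K-1)$ records, and its index in round $t$ is therefore at least $3\sigma\sqrt{(K-1)(\log t)/m}=(1-o(1))\theta$. The target's index is no smaller, and its bonus is $O(\sqrt{L/T})=o(\theta)$. Hence
\begin{equation}\label{eq:mean}
\hat\mu_K(t)\ge(1-o(1))\,\theta .
\end{equation}

We use~\eqref{eq:mean} twice. First, $\hat\mu_K(t)\le1$ gives $m\ge(1-o(1))A$. So $T_0^{\cl}=o(m)$, and $q\ge(1-o(1))m$. Second, fake rewards are at most $1$ and genuine rewards are nonnegative, so on $\mathcal G$,
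\[
N_K(t)\,\hat\mu_K(t)\ \le\ n_K+X_1+\dots+X_T\ \le\ p+T\sqrt{L/T}\ =\ p+o(T\theta).
\]
So $p\ge(1-o(1))T\theta$. Multiplying the two bounds and using $\theta^2m=A$ finishes the proof.
\end{proof}

From now on, for a $(\xi,\delta)$-successful attack, we work on the event that $\mathcal G$ holds and at most $\xi$ non-target online pulls occur. It has probability at least $1-\delta-1/T$. Lemma~\ref{lem:product} will always be applied with $b_T=O(S_T)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The claimed order is $S_T^3/(T\Delta_K\vee S_T)^2\le S_T$, so we may assume $\cost\le S_T$. Then $p\le2(T\Delta_K\vee S_T)$, and Lemma~\ref{lem:product} with $\xi=0$ gives $\cost\ge q=\Omega(S_T^3/p^2)$.
\end{proof}

\subsection{Optimality Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:sharp} and Lemma~\ref{lem:alloc}]
\emph{The construction.}
We have $3A/\rho_\star^2=\Lambda_T$ and $T\rho_\star=\frac23\Lambda_T$. The first identity and~\eqref{eq:cost} give $\cost\le(1+o(1))\Lambda_T$. If $\varepsilon=o(\rho_\star)$, then $\rho=\rho_\star$, and the second identity and~\eqref{eq:nK} give $n_K=(\frac23+o(1))\Lambda_T$.

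\emph{Arbitrary attacks.}
In both statements $p+q=\cost+o(\Lambda_T)$, and we may assume $\cost\le(1+o(1))\Lambda_T$. Since $27AT^2=4\Lambda_T^3$, Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:cubic}
4(p+q)^3\ =\ 27p^2q+(p-2q)^2(4p+q)\ \ge\ (4-o(1))\Lambda_T^3+(p-2q)^2(p+q).
\end{equation}
Dropping the last term shows $\cost\ge(1-o(1))\Lambda_T$. Thus $p+q=(1+o(1))\Lambda_T$, and~\eqref{eq:cubic} now forces $p-2q=o(\Lambda_T)$. Therefore $n_K=p-T\Delta_K=(\frac23+o(1))\Lambda_T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:necessary}]
Here $q=O(\Lambda_T)$, so Lemma~\ref{lem:product} gives $p=\Omega(\Lambda_T)$. Subtract $T\Delta_K=o(\Lambda_T)$ to get $n_K=\Omega(\Lambda_T)$, and divide by $\cost=O(\Lambda_T)$.
\end{proof}

\begin{remark}\label{rem:K}
The proof of Lemma~\ref{lem:product} needs only $K=o(T)$, which is the condition stated by \citet{zeng2026beyond}, and it yields $A\le(1+o(1))m=o(T)$. So $K\log T=o(T)$ holds whenever an attack succeeds with sublinear cost and tolerance.
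\end{remark}

\end{document}
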